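# EXACT STABILITY CONSTANTS FOR NONCONVEX SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the best constants in the stability guarantees for $\ell_p$ minimization, $0<p\le 1$, with strongly undersampled random measurements. As in the theorems of Candès, Romberg and Tao and of Saab, Chartrand and Yılmaz, the guarantees cover all signals, all bounded noise vectors, and every feasible point whose objective value is at most that of the signal. The constants are explicit and are the same for Gaussian, Bernoulli and all other symmetric sub-Gaussian matrices. For sparse signals they improve strictly as $p$ decreases. These results follow from a general theorem that evaluates the minimum of $\|Ah\|_2$ over any set of compressible vectors invariant under signed permutations. No convexity is required.

***Index Terms*—** Compressed sensing, $\ell_p$ minimization, adversarial noise, restricted singular values, universality

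## 1. INTRODUCTION

Suppose that $x\in\mathbb R^N$ is observed through $b=Ax+e$, where $A$ is an $M\times N$ matrix, $M<N$, and $\|e\|_2\le\epsilon$. When $x$ is sparse or nearly so, one may estimate it by solving

$$P_p^\epsilon:\quad \min_z\|z\|_p^p\ \text{ subject to }\ \|b-Az\|_2\le\epsilon, \tag{1}$$

with $0<p\le1$. We call $\hat x$ *admissible* if it is feasible for (1) and $\|\hat x\|_p\le\|x\|_p$. Global minimizers are admissible, and the standard stability proofs use nothing else about them [3]. This matters when $p<1$, since global minimizers are then hard to compute.

Let $x_S$ keep the $S$ entries of $x$ of largest magnitude, and let $\delta_S$ denote the restricted isometry constants of $A$. Saab, Chartrand and Yılmaz extended the $\ell_1$ guarantee of [2] as follows.

**Theorem 1** [1] *Suppose that $\delta_{kS}+k^{2/p-1}\delta_{(k+1)S}<k^{2/p-1}-1$ for some $k>1$ with $kS$ an integer. Then every admissible $\hat x$ satisfies*

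$$\|\hat x-x\|_2^p\le C^{(1)}\epsilon^p+C^{(2)}S^{p/2-1}\|x-x_S\|_p^p,$$

*where the constants depend only on $p$, $k$, $\delta_{kS}$ and $\delta_{(k+1)S}$.*

The stated aim of [1] is to make such constants as small as possible for given $S$ and $p$, and they are examined numerically for a Gaussian matrix. For fixed $k$ the bounds diverge as $p\to0$, although small $p$ performs best in the experiments on very sparse signals. Upper bounds alone cannot decide which exponent is more stable.

Later work weakened the hypotheses [4, 5], established instance optimality [3], and bounded the number of Gaussian measurements needed without noise [6, 7, 8]. Replica calculations predict the error for a typical signal and independent noise [9]. For $p=1$, polytope geometry gives the strong threshold $2eS\log(N/S)$ [10] and precise results on $\ell_1$ errors [11]. We know of no determination of the uniform $\ell_2$ constants under adversarial noise, even for $p=1$.

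The difficulty is that the possible errors form a nonconvex cone. Gordon's inequality [12] bounds $\|Ah\|_2$ from below on any set, but its converse [13] needs convexity. For sparse vectors there are one-sided union bounds [14], exact results on extreme minors of fixed order [15], and sharp results for binary regression [16].

Below we give an exact replacement for Gordon's bound on symmetric sets of compressible vectors. We then solve the resulting extremal problem for $\ell_p$ recovery.

## 2. EXACT STABILITY UNDER ADVERSARIAL NOISE

The entries of $\sqrt M A$ are independent, with a fixed symmetric sub-Gaussian law $\nu$ of variance one. Limits are taken along sequences for which

$$L:=\log(N/M)\to\infty,\qquad n:=\frac{M}{2L}\to\infty,\qquad \frac Sn\to s\in(0,\infty). \tag{2}$$

Thus $M\sim(2/s)S\log(N/S)$. This includes $S=N^\alpha$ for every $0<\alpha<1$. Random quantities converge in probability.

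Put $I(t)=t-1-\log t$, and let $y=y(s)\in(0,1)$ solve $I(y)=s$. With the convention $0^0=1$, set

$$\theta=\frac{2(1-p)}{2-p},\qquad \kappa=\frac{\theta^{p-1}}{1-\theta},\qquad \gamma=\frac{s^{1-p/2}}{\kappa\,y^{p/2}}.$$

The parameter $\gamma$ increases with $s$. When $\gamma<1$, define $a\in(0,y)$ and then $\mu\in(0,a)$ by

$$(1-a/y)(1-a)^{1-p}=\gamma, \tag{3}$$

$$(1-\theta)\int_\mu^a\Big(\frac{1-t}{t}\Big)^\theta dt=a^{1-\theta}(1-a)^\theta(1-a/y). \tag{4}$$

Each equation has exactly one solution. For (4), note that the left side decreases in $\mu$ and is at least $a^{1-\theta}(1-a)^\theta$ at $\mu=0$.

**Theorem 2 (Sparse Case)** *Let $C_{S,p}(A)$ be the least $C$ such that $\|\hat x-x\|_2\le C\epsilon$ for all $S$-sparse $x$, all $\epsilon>0$, all $\|e\|_2\le\epsilon$ and all admissible $\hat x$. Then*

$$C_{S,p}(A)\longrightarrow\begin{cases}2/\sqrt\mu,&\gamma<1,\\ \infty,&\gamma\ge1.\end{cases}$$

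*Where it is finite, the limit is strictly increasing in $p$. It equals $2/(\sqrt y-\sqrt s)$ at $p=1$, and it tends to $2/\sqrt{y(2s)}$ as $p\to0$.*

For signals that are not sparse there is a curve of optimal pairs of constants. Define

$$\beta(v)=\int_v^\mu\Big(\frac{1-t}{t}\Big)^\theta dt,\qquad B(v)=2^{2/p}(1-\theta)\,\theta^{2/p-2}\Big(\frac{s}{\beta(v)}\Big)^{2/p-1},$$

the first for $0<v\le a$ and the second for $0<v<\mu$.

**Theorem 3 (General Case)** *Let $\gamma<1$ and fix $v\in(0,\mu)$. With probability tending to one, simultaneously for all $x$, $\epsilon$, $e$ and admissible $\hat x$,*

$$\|\hat x-x\|_2^2\le(1+o(1))\left[\frac{4\epsilon^2}{v}+B(v)\frac{\|x-x_S\|_p^2}{S^{2/p-1}}\right]. \tag{5}$$

*These bounds are exact. For fixed $\epsilon,\tau>0$, the supremum of $\|\hat x-x\|_2^2$ over $\|x-x_S\|_p\le\tau S^{1/p-1/2}$, $\|e\|_2\le\epsilon$ and admissible $\hat x$ converges to*

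$$\min_{0<v<\mu}\big[4\epsilon^2/v+B(v)\tau^2\big].$$

Near the threshold, global optimality gives no improvement over admissibility when $p<1$.

**Theorem 4 (Global Minimizers)** *Let $p<\gamma<1$, and let $\delta\in(0,1)$ solve $1-\delta^p=\gamma(1-\delta)$. With probability tending to one, there are an $S$-sparse $x$, a level $\epsilon>0$, a vector $e$ with $\|e\|_2\le\epsilon$, and a global minimizer $x^*$ of (1) such that*

$$\frac{\|x^*-x\|_2^2}{4\epsilon^2}\ge\frac1{y\delta^2}+(1-p)(\delta^{-2}-1)-o(1).$$

*For fixed $p$, as $\gamma\uparrow1$, this lower bound and the upper bound $1/\mu$ are both asymptotic to $(1/y+1-p)(1-\gamma)^{-2/p}$.*

All three theorems rest on the following formula. For a vector $z$ whose nonzero magnitudes are $z_1\ge\dots\ge z_K$, define

$$\Phi(z)=\sup_{\lambda_1\ge\dots\ge\lambda_K>0}\ \sum_{i=1}^K\lambda_i\Big(\log\frac{\chi_{i-1}}{\chi_i}-\frac1n\Big),\qquad \chi_i=1+\sum_{j>i}\frac{z_j^2}{\lambda_j}. \tag{6}$$

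**Theorem 5 (Symmetric Sets)** *Fix $0<p<1$ and $D>0$, and let $\mathcal K=\{z\in\mathbb R^N:\|z\|_2\le1,\ \|z\|_p^p\le Dn^{1-p/2}\}$. With $\pi$ ranging over signed permutations,*

$$\sup_{z\in\mathcal K}\Big|\min_\pi\|A\pi z\|_2^2-\Phi(z)\Big|\longrightarrow0.$$

*Hence $\inf_{h\in Z}\|Ah\|_2^2=\inf_{h\in Z}\Phi(h)+o(1)$, simultaneously for all nonempty $Z\subset\mathcal K$ that are invariant under signed permutations.*

### Remarks

For $p=1$, Theorem 3 gives the worst-case error $(2\epsilon+2\sqrt s\,\tau)/(\sqrt y-\sqrt s)$. The condition $\gamma<1$ becomes $s<1/e$, in agreement with [10].

For a unit vector with $sn$ equal entries, $\Phi=y(s)$, whereas Gordon's inequality gives only $(1-\sqrt s)_+^2$. Splitting the worst such vector of length $2S$ into two halves shows that no decoder has a constant below $1/\sqrt{y(2s)}$. The limit $p\to0$ in Theorem 2 is therefore within a factor of two of the best possible for these matrices.

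The constants in Theorems 2 and 3 are exact for admissible points. For global minimizers alone we prove exactness only in the limit described in Theorem 4. We make no claim about the cost of finding an admissible point.

Several ideas in the proofs come from elsewhere. Entropy constraints of the form (7), and their reduction to a chain, appear in the work of Bolthausen and Kistler on random energy models [17, 18]. The fractional moment estimate is of the type used in channel resolvability [19], and its combination with concentration follows Frieze [20]. The tail construction in Lemma 4 resembles successive encoding of sparse regression codes [21]. Weak monotonicity in $p$ goes back to [22].

## 3. PROOFS

The limiting constants are continuous in $s$, so we write $s$ for $S/n$ when convenient. We use $[j]=\{1,\dots,j\}$. We also use the fact that a law on $\mathbb R$ with second moment $t$ has relative entropy at least $I(t)/2$ with respect to the standard normal law $\mathcal N$.

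### 3.1. An entropy program

Let $z\in\mathbb R^K$. For a law $Q$ of a vector $g\in\mathbb R^K$ and a set $T\subset[K]$, put $J_Q(T)=2\,\mathrm{KL}(Q_T\|\nu^{\otimes T})$, where $Q_T$ is the marginal on $T$. Define

$$\Phi_\nu(z)=\inf\big\{\mathbb E_Q\langle z,g\rangle^2:\ J_Q(T)\le|T|/n\ \text{ for all }T\big\}, \tag{7}$$

$$\Gamma_\nu(\lambda)=\inf_Q\Big\{\mathbb E_Q\langle z,g\rangle^2+\int_0^\infty J_Q(\{i:\lambda_i>t\})\,dt\Big\},\qquad\lambda\in(0,\infty)^K.$$

The value (7) is at most $\|z\|_2^2$. It is unchanged by signed permutations and by adding zero coordinates.

To compute $\Gamma_\nu$, split the coordinates into groups on which $\lambda$ is constant, listed so that $\lambda$ is nonincreasing. By the chain rule, the integral is a weighted sum of conditional relative entropies. Apply the Gibbs variational principle from the last group to the first. Starting from $V(x)=x^2$, a group with weight $\ell$ acts by

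$$V(x)\ \longmapsto\ -2\ell\log\mathbb E\exp\big(-V(x+\zeta)/(2\ell)\big), \tag{8}$$

where $\zeta=\sum z_ig_i$ is summed over the group, with independent $g_i\sim\nu$. At the end, $\Gamma_\nu(\lambda)=V(0)$.

**Lemma 1** *We have $\Phi_\nu(z)=\sup_\lambda\{\Gamma_\nu(\lambda)-\sum_i\lambda_i/n\}$ and $\Phi_{\mathcal N}=\Phi$. If $\nu=\mathcal N$ and $z_1\ge\dots\ge z_K>0$, the supremum may be restricted to nonincreasing $\lambda$. In that case $\Phi(z)\le\mathbb E_Q\langle z,g\rangle^2$ whenever $J_Q([j])\le j/n$ for all $j$.*

*Proof.* Integrating the constraints shows that $\Phi_\nu$ is at least the supremum.

Conversely, (7) has finitely many convex constraints, indexed by nonempty $T$, and $\nu^{\otimes K}$ satisfies them strictly. There are therefore Lagrange multipliers $\eta_T\ge0$ with

$$\Phi_\nu(z)=\inf_Q\Big\{\mathbb E_Q\langle z,g\rangle^2+\sum_T\eta_T\big(J_Q(T)-|T|/n\big)\Big\}.$$

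Put $\lambda_i=\sum_{T\ni i}\eta_T$, and renumber the coordinates so that $\lambda$ is nonincreasing. Further conditioning increases conditional relative entropy with respect to $\nu$. Hence

$$J_Q(T)\le\sum_{i\in T}\big(J_Q([i])-J_Q([i-1])\big),$$

and so $\sum_T\eta_TJ_Q(T)\le\int_0^\infty J_Q(\{\lambda>t\})\,dt$. Any zero entries of $\lambda$ can be made positive at arbitrarily small cost. This proves the first identity.

For $\nu=\mathcal N$, apply (8) one coordinate at a time. It maps $x^2/\chi_i$ to $x^2/\chi_{i-1}+\lambda_i\log(\chi_{i-1}/\chi_i)$. Write $q_i=\sum_{j\le i}z_j^2$ and $\lambda(q)=\lambda_i$ on $(q_{i-1},q_i]$. Then

$$\Gamma_{\mathcal N}(\lambda)=\sum_i\lambda_i\log\frac{\chi_{i-1}}{\chi_i}=\int_0^{q_K}\Big(1+\int_q^{q_K}\frac{dt}{\lambda(t)}\Big)^{-1}dq.$$

Keep $\lambda$ fixed and rearrange $|z|$ in nonincreasing order. No $q_i$ decreases, so neither $\lambda(q)$ nor the last integral decreases. This proves (6). The final assertion holds because the level sets of a nonincreasing $\lambda$ are the sets $[j]$. ∎

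Given $\lambda$ and an integer $\Lambda\ge1$, define $\hat\lambda$ as follows. Put $\hat\lambda_i=\Lambda$ if $\lambda_i\ge\Lambda$ or $z_i^2\ge\Lambda^2/n$. Otherwise round $\lambda_i$ up to a multiple of $1/\Lambda$. If $|z|$ and $\lambda$ are nonincreasing, so is $\hat\lambda$.

**Lemma 2** *Let $\|z\|_2\le1$ and $K=O(n)$. For fixed $\Lambda$, uniformly in $z$ and $\lambda$,*

$$\frac1n\sum_i\hat\lambda_i\le\frac1n\sum_i\lambda_i+\frac C\Lambda,\qquad \Gamma_\nu(\lambda)\le\Gamma_\nu(\hat\lambda)+\frac C\Lambda,\qquad |\Gamma_\nu(\hat\lambda)-\Gamma_{\mathcal N}(\hat\lambda)|\le\frac C\Lambda+o(1),$$

*with $C$ independent of $\Lambda$. Consequently $\Phi_\nu(z)=\Phi(z)+o(1)$.*

*Proof.* At most $n/\Lambda^2$ entries have $z_i^2\ge\Lambda^2/n$. This gives the first bound.

Let $V$ be the result of applying (8) to all groups with $\hat\lambda<\Lambda$, and let $\zeta$ be the sum over the remaining, top group. Jensen's inequality gives $0\le V(x)\le x^2+1$. Also $\mathbb E\zeta^4\le C$. Using $-\log t\ge1-t$ and $1-e^{-t}\ge t-t^2/2$, we obtain

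$$\mathbb EV(\zeta)-C/\Lambda\le\Gamma_\nu(\hat\lambda)\le\mathbb EV(\zeta).$$

Test $\Gamma_\nu(\lambda)$ with the law that leaves the top group untilted and uses the Gibbs kernels for $\hat\lambda$ afterwards. Since $\hat\lambda\ge\min(\lambda,\Lambda)$, this gives $\Gamma_\nu(\lambda)\le\mathbb EV(\zeta)$ and proves the second bound.

There are at most $\Lambda^2$ other groups, and their coefficients are at most $\Lambda/\sqrt n$ in magnitude. Along any sequence of instances, pass to a subsequence on which all group variances converge. By Lindeberg's theorem, the sums over these groups have Gaussian limits.

The integrands in (8) are bounded and continuous. By induction, $V$ converges locally uniformly to the same quadratic as in the Gaussian case. The bounds on $V$ and $\mathbb E\zeta^4$ then show that $\mathbb EV(\zeta)$ has the same limit for $\nu$ and for $\mathcal N$. This proves the third bound. The last statement follows from Lemma 1 on letting $\Lambda\to\infty$. ∎

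### 3.2. Proof of Theorem 5

Write $\psi(z)=\min_\pi\|A\pi z\|_2^2$.

**Reduction to a finite set.** Since $\binom N{\lceil n\rceil}\le e^M$ eventually, the standard norm bound for sub-Gaussian matrices [23, Theorem 4.4.5] shows that all submatrices of $A$ with $\lceil n\rceil$ columns have norm at most $C$, with probability tending to one. Splitting a vector into consecutive blocks in order of magnitude gives

$$\|Ah\|_2\le C\|h\|_*,\qquad \|h\|_*:=\|h\|_2+\|h\|_1/\sqrt n.$$

Similarly, let $Q$ be feasible in (7) for $\nu=\mathcal N$. For a unit vector $h$ with at most $\lceil n\rceil$ nonzero entries, data processing gives $I(\mathbb E_Q\langle h,g\rangle^2)\le2$. Hence $(\mathbb E_Q\langle h,g\rangle^2)^{1/2}\le C\|h\|_*$ for all $h$. Both $\sqrt\psi$ and $\sqrt\Phi$ are therefore $C$-Lipschitz for $\|\cdot\|_*$.

Round the entries of $z\in\mathcal K$ toward zero, to multiples of $\eta/\sqrt n$. The result $z'$ has at most $D\eta^{-p}n$ nonzero entries, and

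$$\|z-z'\|_*\le(D\eta^{2-p})^{1/2}+D\eta^{1-p}.$$

It suffices to treat the rounded vectors for each fixed $\eta$. On a given support of size $O(n)$ there are $e^{O(n)}=e^{o(M)}$ of them, because the corresponding integer vectors have $\ell_1$ norm $O(n)$. In particular, there are $e^{o(M)}$ sorted profiles $z_1\ge\dots\ge z_K>0$.

**Concentration.** Fix one profile. The variable $Z=M\psi(z)$ is the minimum of a sum of nonnegative terms, one for each row. Let $Z_m$ be the minimum with row $m$ omitted, and let $h^{(m)}$ attain it. If $G_m$ is row $m$ of $\sqrt MA$, then

$$0\le Z-Z_m\le\langle G_m,h^{(m)}\rangle^2.$$

Since $h^{(m)}$ is independent of $G_m$, the right side has a bounded exponential moment conditionally on the other rows. The $m$th martingale difference of $Z$, with rows revealed in order, equals that of $Z-Z_m$. It is therefore conditionally subexponential, and Bernstein's inequality gives

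$$\mathbb P\big(|\psi(z)-\mathbb E\psi(z)|>\omega\big)\le2e^{-c\omega^2M},\qquad0<\omega\le1. \tag{9}$$

It remains to prove $\mathbb E\psi(z)=\Phi(z)+o(1)$, uniformly over profiles.

**Lower bound.** Choose a minimizing vector $h=\pi z$. Order its support by decreasing magnitude, breaking ties by index. Let $G$ be the $M\times K$ matrix of the corresponding columns of $\sqrt MA$, multiplied by the signs of $h$.

The first $j$ signed indices are determined by a $j$-sparse rounded vector. The number of possibilities is at most

$$\binom Nj e^{O(n)}\le e^{jL+o(M)},$$

uniformly for $j\le K$. Each fixed possibility gives a matrix with law $\nu^{\otimes Mj}$. The first $j$ columns of $G$ thus have density at most $e^{jL+o(M)}$ with respect to that law.

Let $Q$ be the law of a uniformly chosen row of $G$. Superadditivity and convexity of relative entropy give $J_Q([j])\le j/n+o(1)$. Moreover, $\mathbb E\psi(z)=\mathbb E_Q\langle z,g\rangle^2$. For nonincreasing $\lambda$ it follows that

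$$\mathbb E\psi(z)\ge\Gamma_\nu(\hat\lambda)-\frac1n\sum_i\hat\lambda_i-o(1).$$

Take $\lambda$ nearly optimal in (6), apply Lemma 2, and let $\Lambda\to\infty$. This gives $\mathbb E\psi(z)\ge\Phi(z)-o(1)$.

**Upper bound.** Fix $\omega\in(0,1)$ and $0<\xi<c\omega^2$, with $c$ as in (9). We first find a law $Q$, with density $f$ bounded independently of $n$, such that

$$\mathbb E_Q\langle z,g\rangle^2\le\Phi_\nu(z)+\omega,\qquad \mathrm{KL}(Q_T\|\nu^{\otimes T})\le\frac{|T|}{2n}+\xi\quad\text{for all }T. \tag{10}$$

Start with a near minimizer in (7), whose relative entropy is $O(1)$. Its log-density exceeds a level $R$ with probability $\epsilon'=O(1/R)$. Condition on the complementary event.

The objective grows by a factor of at most $1/(1-\epsilon')$. A marginal relative entropy $k$ becomes at most $(k+h_2(\epsilon'))/(1-\epsilon')$, where $h_2$ is the binary entropy. Indeed, the relative entropy of a mixture is at least the average over its components minus the entropy of the weights. A large constant $R$ now gives (10).

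Let $f_T$ be the marginal densities. They are bounded, so $\mathbb E_Q(\log f_T)^2\le C$. For $0<t\le1$, Taylor expansion yields

$$\mathbb E_Qf_T^{\,t}\le\exp\big(t|T|/(2n)+t\xi+Ct^2\big). \tag{11}$$

Form $K$ disjoint pools of $\lfloor N/K\rfloor\ge e^L$ columns. A selection $\sigma$ of one column of $\sqrt MA$ from each pool defines an $M\times K$ matrix $G_\sigma$. Let $F$ and $F_T$ be the products of $f$ and $f_T$ over the rows. Put

$$X_0=\operatorname{avg}_\sigma F(G_\sigma),\qquad X=\operatorname{avg}_\sigma F(G_\sigma)\,\mathbf 1\big\{\|G_\sigma z\|_2^2/M\le\Phi_\nu(z)+2\omega\big\}.$$

Markov's inequality under $Q^{\otimes M}$ gives $\mathbb EX\ge\omega/3$.

A uniform selection agrees with a fixed $\sigma$ on $T$ with probability at most $e^{-|T|L}$. Hence

$$\mathbb E[X_0\mid G_\sigma]\le\sum_Te^{-|T|L}F_T(G_\sigma).$$

By symmetry, concavity and subadditivity of $u\mapsto u^t$, and (11),

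$$\mathbb EX^{1+t}\le\mathbb E\big[F(G_\sigma)X_0^t\big]\le\sum_Te^{-t|T|L}\big(\mathbb E_Qf_T^{\,t}\big)^M\le2^Ke^{M(t\xi+Ct^2)}.$$

Take $t=L^{-1/2}$, so that $K/t=o(M)$. Hölder's inequality gives

$$\mathbb P(X>0)\ge(\mathbb EX)^{1+1/t}\big(\mathbb EX^{1+t}\big)^{-1/t}\ge e^{-\xi M-o(M)}.$$

On this event $\psi(z)\le\Phi_\nu(z)+2\omega$. Since $\xi<c\omega^2$, (9) forces $\mathbb E\psi(z)\le\Phi_\nu(z)+3\omega$ eventually. Lemma 2 completes the proof. ∎

By homogeneity, Theorem 5 remains true when $\|z\|_2$ is bounded by any fixed constant.

### 3.3. Two estimates for $\Phi$

From now on $\nu=\mathcal N$ in (7). We use Föllmer's theorem [24, 25] in the following form. Under a law of finite entropy relative to Wiener measure, the coordinate process is a Brownian motion plus $\int\varphi$ for an adapted drift $\varphi$. The relative entropy up to time $q$ equals $\frac12\int_0^q\mathbb E\varphi^2$.

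**Lemma 3** *Suppose $\Phi(z)<y\|z\|_2^2$. Let $G(q,r)$ be $C^1$ on $\{0<r\le yq,\ q\le\|z\|_2^2\}$ and satisfy*

$$G_q+G_r+2|G_r|\sqrt r\,k\le k^{2-p}\qquad\text{for all }k\ge0. \tag{12}$$

*Then there is $q_*\in[\|z_S\|_2^2,\|z\|_2^2]$ such that*

$$G(\|z\|_2^2,\Phi(z))-G(q_*,yq_*)\le n^{p/2-1}\|z-z_S\|_p^p.$$

*Proof.* Sort the nonzero magnitudes and put $q_j=\sum_{i\le j}z_i^2$. The infimum (7) is attained by some $Q$, since its feasible set is weakly compact and its objective is lower semicontinuous.

Tilt Wiener measure on $[0,q_K]$ by $dQ/d\mathcal N^{\otimes K}$, evaluated at the increments $(W_{q_i}-W_{q_{i-1}})/z_i$. Put $r(q)=\mathbb EW_q^2$ and $k(q)^2=\mathbb E\varphi_q^2$. Then $r(q_K)=\Phi(z)$. Itô's formula, the constraints in (7), and data processing give, respectively,

$$|r'-1|\le2k\sqrt r\ \text{ a.e.},\qquad\int_0^{q_j}k^2\le\frac jn,\qquad I\big(r(q)/q\big)\le\int_0^qk^2.$$

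Thus $r(q_j)\ge yq_j$ for $j\le S$, and in particular $K>S$.

Let $q_*\ge q_S$ be the last time at which $r(q)\ge yq$. Then $r(q_*)=yq_*$, so $\int_0^{q_*}k^2\ge s$. For $i>S$, let $\iota_i$ be the integral of $k^2$ over $(q_{i-1},q_i)\cap(q_*,\infty)$. We have

$$\sum_{S<i\le j}\iota_i\le\frac{j-S}{n}.$$

Since $z_i^p$ is nonincreasing, summation by parts gives $\sum_{i>S}z_i^p\iota_i\le n^{-1}\sum_{i>S}z_i^p$.

By (12), the derivative of $G(q,r(q))$ is at most $k^{2-p}$ after time $q_*$. Two applications of Hölder's inequality finish the proof:

$$\int_{q_*}^{q_K}k^{2-p}\le\sum_{i>S}z_i^p\iota_i^{1-p/2}\le n^{p/2-1}\sum_{i>S}z_i^p.\qquad∎$$

**Lemma 4** *Let $u:[0,t_1]\to(0,H]$ be continuous and nonincreasing. Suppose that*

$$r'=u^2-2u\sqrt r,\qquad r(0)=ysH^2, \tag{13}$$

*has a positive solution on $[0,t_1]$. Let $z$ consist of $S$ entries $H/\sqrt n$, followed by the entries $u(i/n)/\sqrt n$ for $1\le i\le nt_1$. Then $\Phi(z)\le r(t_1)+o(1)$.*

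*Proof.* Give $(g_1,\dots,g_S)$ the centered Gaussian law with covariance $\mathrm{Id}-(1-y)\mathbf 1\mathbf 1^{\mathsf T}/S$. By convexity of $I$,

$$J_Q([j])=I\big(1-(1-y)j/S\big)\le j/n\qquad(j\le S).$$

Write $X_i=\sum_{j\le i}z_jg_j$ and $r_i=\mathbb EX_i^2$. For $i>S$, let $g_i$ be conditionally normal with mean $-X_{i-1}/\sqrt{nr_{i-1}}$ and variance one. Each step adds $1/n$ to $J_Q$. With $u=\sqrt n z_i$,

$$r_i=r_{i-1}+\frac{u^2-2u\sqrt{r_{i-1}}}{n}+\frac{u^2}{n^2}.$$

This is a convergent Euler scheme for (13). Apply the last assertion of Lemma 1. ∎

### 3.4. Proof of Theorems 2 and 3

Define

$$d(h)=n^{p/2-1}\big(\|h-h_S\|_p^p-\|h_S\|_p^p\big).$$

As in [1], the triangle inequality shows that $h=\hat x-x$ satisfies

$$\|Ah\|_2\le2\epsilon,\qquad d(h)\le2n^{p/2-1}\|x-x_S\|_p^p \tag{14}$$

for admissible $\hat x$.

There is a converse. Given $h$, choose a set $U$ disjoint from the support of $h_S$ such that $2n^{p/2-1}\|h_U\|_p^p\ge d(h)$. Put

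$$x=-h_S-h_U,\qquad\hat x=x+h,\qquad e=Ah/2. \tag{15}$$

Then $\hat x$ is admissible for every $\epsilon\ge\|Ah\|_2/2$, and $\|x-x_S\|_p=\|h_U\|_p$. In particular,

$$C_{S,p}(A)=2\big/\min\{\|Ah\|_2:\ \|h\|_2=1,\ d(h)\le0\}. \tag{16}$$

We first assume $p<1$ and $\gamma<1$.

**The extremal curve.** For $0<v\le a$, write $w=v/(1-v)$ and set

$$\bar r(v)=v^2w^{-\theta},\qquad\bar q(v)=vw^{-\theta}+(1-\theta)\beta(v).$$

Then $\bar q'=-\theta w^{1-\theta}$ and $\bar r^{\,1-p/2}=v(1-v)^{1-p}$. Equations (3) and (4) give

$$\bar r(a)=y\bar q(a),\qquad\theta^{p-1}\beta(a)=-s^{1-p/2}\bar q(a)^{p/2}. \tag{17}$$

In particular, $\bar q>0$. The integrand defining $\beta$ is decreasing, so

$$\beta(v)\le(1-v)w^{-\theta}. \tag{18}$$

The ratio $Y=\bar r/\bar q$ satisfies

$$v(1-v)(\log Y)'=(2-\theta)(1-v)-\theta(v-Y).$$

Here $v-Y=v(1-\theta)\beta/\bar q\le1-v$. This is clear if $\beta\le0$, and otherwise follows from (18) and $\bar q\ge vw^{-\theta}$. Thus $Y'>0$, and $Y$ maps $(0,a]$ onto $(0,y]$ with $Y(\mu)=\mu$.

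We may therefore define a smooth function on $\{0<r\le yq\}$ by

$$G\big(\sigma^2\bar q(v),\sigma^2\bar r(v)\big)=\sigma^p\theta^{p-1}\beta(v),\qquad\sigma>0.$$

Differentiate in $\sigma$ and $v$, using

$$\bar q-\bar r/v=(1-\theta)\beta,\qquad \bar q'-\bar r'/v=-(2-\theta)w^{-\theta}.$$

At $\sigma=1$ we find $G_q=\alpha$ and $G_r=-\alpha/v$, where $\alpha=(1-p/2)\theta^{p-1}$. The left side of (12) is then

$$\alpha\big(2w^{-\theta/2}k-w^{-1}\big).$$

This is the tangent line to the convex function $k^{2-p}$ at $k=\theta^{-1}w^{-1/(2-p)}$. Hence (12) holds at $\sigma=1$, and it holds for every $\sigma$ by homogeneity.

**Upper bounds on the error.** By (17), $G(q,yq)=-s^{1-p/2}q^{p/2}$. Hölder's inequality gives $n^{p/2-1}\|z_S\|_p^p\le s^{1-p/2}\|z_S\|_2^p$. Lemma 3 therefore yields

$$G(\|z\|_2^2,\Phi(z))\le d(z)\qquad\text{whenever }\Phi(z)<y\|z\|_2^2. \tag{19}$$

Since $G>0$ when $r<\mu q$, it follows that

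$$d(z)\le0\quad\Longrightarrow\quad\Phi(z)\ge\mu\|z\|_2^2. \tag{20}$$

We claim that, for every $z$ and $0<v<\mu$,

$$\|z\|_2^2\le\frac{\Phi(z)}v+(1-\theta)\theta^{2/p-2}\beta(v)^{1-2/p}\,d(z)_+^{2/p}. \tag{21}$$

This is trivial if $\Phi(z)\ge\mu\|z\|_2^2$. Otherwise rescale so that $(\|z\|_2^2,\Phi(z))=(\bar q(v_1),\bar r(v_1))$ with $v_1<\mu$. By (19), the right side of (21) is at least

$$f(v)=\bar r(v_1)/v+(1-\theta)\beta(v)^{1-2/p}\beta(v_1)^{2/p}.$$

We have $f(v_1)=\bar q(v_1)$ and

$$f'(v)=\frac{\beta(v_1)^{2/p}}{v^2}\left[\frac{\bar r(v)}{\beta(v)^{2/p}}-\frac{\bar r(v_1)}{\beta(v_1)^{2/p}}\right].$$

By (18), the logarithmic derivative of $\bar r/\beta^{2/p}$ is at least $(2/p-\theta)/(1-v)>0$. So $f$ is minimized at $v_1$, which proves (21).

Unit vectors with $d(h)$ bounded above lie in a set $\mathcal K$, since

$$n^{p/2-1}\|h\|_p^p\le d(h)+2s^{1-p/2}.$$

For these vectors Theorem 5 gives $\Phi(h)\le\|Ah\|_2^2+o(1)$ uniformly. For unit vectors with $d(h)$ sufficiently large, the second term of (21) alone exceeds one. Thus (14) and (21) imply (5). Likewise, (16) and (20) give $C_{S,p}(A)\le2/\sqrt\mu+o(1)$.

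**Matching lower bounds.** In Lemma 4 take

$$H^2=\bar q(a)/s,\qquad v(t)=y\big(I(a)+\theta t\big),\qquad u(t)=\theta\,w(t)^{1/(2-p)}, \tag{22}$$

where $w(t)=v(t)/(1-v(t))$. Then $v(0)=a$ and $v'=-\theta w$. Direct differentiation along $v(t)$ gives

$$\frac{d\bar q}{dt}=u^2,\qquad\frac{d}{dt}\,\theta^{p-1}\beta=u^p,\qquad\frac{d\bar r}{dt}=u^2-2u\sqrt{\bar r}.$$

The function $u$ is decreasing. Since $ys\le(1-y)^2$ and $a<y$, we also have

$$u(0)^2/H^2=\theta^2ys/(1-a)^2<1.$$

Stop when $v(t)$ reaches a prescribed $v\in(0,a)$. By (17), Lemma 4 and Theorem 5, with probability tending to one some signed permutation $h$ of this profile satisfies

$$\|h\|_2^2\to\bar q(v),\qquad d(h)\to\theta^{p-1}\beta(v),\qquad\|Ah\|_2^2\le\bar r(v)+o(1). \tag{23}$$

For $v>\mu$ we eventually have $d(h)<0$. Letting $v\downarrow\mu$ in (16) proves the limit in Theorem 2.

For Theorem 3, note that $\bar r/\beta^{2/p}$ increases from $0$ to $\infty$ on $(0,\mu)$. We can therefore choose $v<\mu$ and $\sigma>0$ such that

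$$\sigma^2\bar r(v)=4\epsilon^2,\qquad\sigma^p\theta^{p-1}\beta(v)=2s^{1-p/2}\tau^p.$$

Apply (15) to $\sigma'h$ with $\sigma'<\sigma$. Each entry contributes $O(1/n)$ to $d$, so $U$ can be chosen with equality in its defining condition up to $o(1)$. The constraints on $x$ and $e$ then hold eventually. As $\sigma'\uparrow\sigma$, the squared error approaches

$$\sigma^2\bar q(v)=4\epsilon^2/v+B(v)\tau^2.$$

Together with (5), this proves Theorem 3 for $p<1$.

**The case $p=1$.** Here (3) and (4) give $\sqrt\mu=\sqrt y-\sqrt s$, and $B(v)=4s/(\mu-v)$. The function $G=\sqrt{\mu q}-\sqrt r$ satisfies (12), and $G(q,yq)=-\sqrt{sq}$. As before,

$$\sqrt\mu\,\|z\|_2\le\sqrt{\Phi(z)}+d(z)_+. \tag{24}$$

To transfer (24) to $A$, it suffices to consider unit vectors with $\|h\|_1=O(\sqrt n)$. Round each entry of magnitude below $\eta/\sqrt n$ to $0$ or $\operatorname{sign}(h_i)\eta/\sqrt n$, independently and without bias. The variances sum to $O(\eta)$, and the columns of $A$ have bounded norm.

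Some outcome $h'$ therefore has $\|h-h'\|_2$, $\|A(h-h')\|_2$ and $|d(h)-d(h')|$ all $O(\sqrt\eta)$. This vector has $O(n/\eta^2)$ nonzero entries, so Theorem 5 applies to it. Letting $\eta\to0$ gives

$$(\sqrt\mu-o(1))\|h\|_2\le\|Ah\|_2+d(h)_+$$

for all $h$. The upper bounds follow from (14) and the Cauchy–Schwarz inequality.

For sharpness, use Lemma 4 with $sH^2=1$, $u\equiv\eta$ and $t_1=m/\eta$, where $0<m<\sqrt y$. As $\eta\to0$, the limits in (23) become $1$, $m-\sqrt s$ and $(\sqrt y-m)^2$. Now use (15) as above.

**Dependence on the parameters.** As $\gamma\uparrow1$ we have $\mu<a\to0$. Since $C_{S,p}(A)$ is nondecreasing in $S$, it diverges when $\gamma\ge1$.

Dividing a vector by its $S$th largest magnitude shows that the cone $\{d\le0\}$ grows with $p$. For strictness, let $p<p'\le1$ and consider (22) stopped at $v=\mu$. It satisfies $\int(u/H)^p=s$ and $u<H$, so $\int(u/H)^{p'}<s$. The profile thus remains in the cone for $p'$ when it is continued to a slightly smaller $v$. There $Y(v)<\mu$, which proves strict monotonicity.

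Finally, as $p\to0$ we have $\gamma/(1-\theta)\to s$ and $a\to y$. Equation (4), divided by $1-\theta$, becomes $\int_\mu^y(1/t-1)\,dt=s$ in the limit. That is, $I(\mu)\to2s$. ∎

### 3.5. Proof of Theorem 4

The ratio $(1-t^p)/(1-t)$ decreases from $1$ to $p$ on $(0,1)$. Fix $\delta'\in(\delta,1)$, so that

$$1-\delta'^p<\gamma(1-\delta').$$

Put $X=1/(\delta'\sqrt y)$. Apply Lemma 4 with $sH^2=X^2$ and

$$r(t)=yX^2e^{-\theta(2-\theta)t},\qquad u=\theta\sqrt r,$$

stopping at $r=1$. Here $u\le H$ because $ys<1$, and $\int u^p=\kappa(\delta'^{-p}-1)$.

By Theorem 5, there are a vector $x$ with $S$ entries of magnitude $X/\sqrt S$, a vector $z$, and a level $\epsilon=\frac12+o(1)$ such that

$$\|A(z-x)\|_2\le2\epsilon,\qquad n^{p/2-1}\|z\|_p^p=\kappa(\delta'^{-p}-1)+o(1).$$

Let $x^*$ minimize $\|\cdot\|_p$ subject to $\|A(\cdot-x)\|_2\le2\epsilon$, and put $b=A(x+x^*)/2$. The feasible set of (1) contains $x$ and $x^*$, and it lies inside the set over which $x^*$ is optimal. Hence $x^*$ is a global minimizer of (1).

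Write $h=x^*-x$. Theorems 2 and 5 give $\|h\|_2=O(1)$ and $\Phi(h)\le1+o(1)$. Let $T$ be the support of $x$, and put

$$\rho=\|h_T\|_2/X,\qquad m=n^{p/2-1}\|h_{T^c}\|_p^p.$$

Since $|1+t|^p\ge1-|t|$, the inequality $\|x^*\|_p\le\|z\|_p$ implies

$$\gamma\kappa\delta'^{-p}(1-\rho)_++m\le\kappa(\delta'^{-p}-1)+o(1). \tag{25}$$

Fix $0<c<1-p$, and consider $G=-\kappa r^{p/2}-\omega(q+cr)$. For $\omega=0$, the left side of (12) is the tangent to $k^{2-p}$ at $k=1/(\theta\sqrt r)$. For $\omega>0$, comparing slope and intercept with this tangent shows that (12) is equivalent to

$$(1+ct)^{2-p}\le(1+(1+c)t)^{1-p},\qquad t=\frac{2\omega r^{1-p/2}}{p\kappa}.$$

This holds for small $t$, because $(2-p)c<(1-p)(1+c)$. Since $r\le\|h\|_2^2=O(1)$, Lemma 3 gives, for every sufficiently small fixed $\omega\ge0$,

$$m\ge\kappa\big((\rho/\delta')^p-1\big)+\omega\big(\rho^2X^2(1+cy)-c-\|h\|_2^2\big)-o(1). \tag{26}$$

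If $\Phi(h)\ge y\|h\|_2^2$, the lemma does not apply, but then the right side of (26) is at most $o(1)$ and the inequality still holds.

Take $\omega=0$ and combine (26) with (25):

$$\gamma(1-\rho)_++(\rho^p-\delta'^p)_+\le1-\delta'^p+o(1).$$

The left side exceeds $1-\delta'^p$ on $[0,\delta']$. It is concave on $[\delta',1]$ and equals $1-\delta'^p$ at $\rho=1$. Hence $\rho\ge1-o(1)$.

Now take $\omega>0$ in (26) and use (25) again. This gives

$$\|h\|_2^2\ge X^2(1+cy)-c-o(1).$$

Letting $c\uparrow1-p$ and $\delta'\downarrow\delta$ proves the lower bound.

For the asymptotics, put $c_0=1/y+1-p$. As $\gamma\uparrow1$, we have $\delta^p\sim1-\gamma$, and (3) gives $a\sim(1-\gamma)/c_0$. Expanding (4) at $a=0$ gives

$$\mu^{1-\theta}\sim a^{2-\theta}\Big(\frac1y+\frac\theta{2-\theta}\Big)=c_0a^{2-\theta}.$$

Thus $1/\mu\sim c_0(1-\gamma)^{-2/p}$, which matches the lower bound. ∎

## 4. NUMERICAL VALUES

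The table lists the limit in Theorem 2. Its entries are evaluations of (3) and (4), not simulations. For $p=2/3$ we have $\theta=1/2$ and $\gamma^3=s^2/(16y)$, and the integrand in (4) has the antiderivative $\sqrt{t(1-t)}+\arcsin\sqrt t$.

| $s$ | $p\to0$ | $p=2/3$ | $p=1$ |
|---|---|---|---|
| 0.1 | 2.85 | 3.11 | 4.26 |
| 0.3 | 3.90 | 4.91 | 21.4 |
| 1 | 8.73 | 37.4 | $\infty$ |

The constant becomes infinite at $s=1/e$ for $p=1$, and at $s\approx1.32$ for $p=2/3$. In the two rows where $\ell_1$ recovery is stable, $p=2/3$ already captures most of the available gain. These are limits as $\log(N/M)\to\infty$, and we do not claim that they are accurate for small matrices.
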